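# Robust Consensus with Order-Optimal Gain on Switching Digraphs of Unknown Size and Connectivity Period

Claude

*Autonomous unpublished manuscript*

## Abstract

Shi and Johansson proved that disturbed single integrators under the linear consensus protocol reach a robust consensus exactly when the switching digraph is uniformly quasi-strongly connected. The disturbance gain of that protocol can be exponential in the number $N$ of agents. We obtain the same equivalence for a nonlinear sampled-data protocol with gain at most $72(N-1)(T+2h)$. Here $T$ is the connectivity period and $h$ is the sampling period, which must not exceed the dwell time. The agents share a clock, and after $n$ samples they store and exchange $O(\log n)$ numbers. They have no identifiers and know nothing about $N$, $T$ or the disturbance. On every such network, the gain is within a factor $72$ of the best gain of any deterministic protocol with the same sampling, even one designed for that switching signal. This holds for all $L_p$ norms of the disturbance at once, and the $\epsilon$-convergence time is $O(N(T+h)\log\epsilon^{-1})$. We also give two variants. One replaces messages by exact continuous measurements. The other has fixed memory and is order-optimal over a prescribed range of networks.

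## 1 Introduction

Agreement among agents that observe only their neighbors underlies formation control, rendezvous and clock synchronization. When links are directed and switch over time, agreement depends on the connectivity of unions of graphs over time intervals [2]. When the agents are also disturbed, the relevant quantity is the gain from the disturbance to the disagreement.

Shi and Johansson [1] showed that the linear protocol has a finite gain if and only if the graph is uniformly quasi-strongly connected (UQSC). Their gain is explicit, but its logarithm can be of order $N^4$. Later work relaxed the connectivity needed for consensus and allowed delays [3], and gave convergence rates in terms of the depth of a persistent rooted subgraph [4]. The resulting convergence times are exponential in that depth. For linear averaging such slow behavior does occur [5], and Example 1 below shows it for the gain.

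The closest fast algorithm is the amortized midpoint algorithm of Charron-Bost, Függer and Nowak [6, 7]. It spreads the largest and smallest values for a block of $N-1$ rounds and then moves to their midpoint. Without disturbances, it halves the disagreement in each block of rooted graphs. Essentially matching lower bounds are in [8]. The algorithm needs a bound on $N$, and its speed is set by that bound and not by the actual network. The MinMax algorithms [9] need no such bound, but they concern eventual stabilization without disturbances. For clocks with a known drift bound on undirected dynamic networks, a skew linear in $N$ is obtained in [10].

When the network is unknown, no fixed block length is adequate. Short blocks need not contract, and long blocks let the disturbance accumulate. The aim of this paper is to remove this conflict. Our protocol uses all dyadic block lengths, in two layers. In the first layer, a long block overrules shorter ones only when they have demonstrably failed, which gives fast convergence. In the second layer, the result passes through blocks of geometrically decreasing length, which gives a gain within an absolute constant of the optimum on every network.

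The midpoint step and Lemma 1 come from [6, 7]. The lower bounds use the shifting argument of clock synchronization [11], which is also the idea of the necessity proof in [1]. Our contribution is the two layers and their analysis. The improvement over [1] requires a change of protocol, and it costs memory and a common clock.

Section 2 fixes terminology and Section 3 states the results. Section 4 proves the upper bound and Section 5 the lower bounds. Section 6 treats agents with restricted means, and Section 7 concludes.

## 2 Preliminaries

### 2.1 Directed Graphs

All digraphs have node set $\mathcal V=\{1,\dots,N\}$ with $N\ge2$. If $(j,i)$ is an arc, then $j$ is a *neighbor* of $i$. A digraph is *quasi-strongly connected* if it has a *center*, that is, a node from which every node is reachable. Equivalently, any two nodes are reachable from a common node.

### 2.2 Ancestors

Let $G_0,G_1,\dots$ be digraphs. For integers $0\le s\le n$, let $A_i(s,n)$ be the set of nodes $j$ that admit a sequence $j=i_s,i_{s+1},\dots,i_n=i$ in which, for each $r$, either $i_{r+1}=i_r$ or $(i_r,i_{r+1})$ is an arc of $G_r$. For $s\le r\le n$,
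$$
i\in A_i(r,n)\subseteq A_i(s,n)=\bigcup_{j\in A_i(r,n)}A_j(s,r).
$$
The interval $[s,n]$ is *nonsplit* if the sets $A_i(s,n)$, $i\in\mathcal V$, intersect pairwise. Let $R\in\{1,2,\dots,\infty\}$ be the least length such that every interval of that length is nonsplit. All longer intervals are then nonsplit too.

**Lemma 1** (cf. [6]). *If the union of any $B$ consecutive graphs is quasi-strongly connected, then $R\le(N-1)B$.*

*Proof.* Suppose that $A_i(s,n)$ and $A_j(s,n)$ are disjoint and $s\ge B$. One of them misses a center of $G_{s-B}\cup\dots\cup G_{s-1}$, so an arc of this union enters it. That set grows when $s$ is replaced by $s-B$. The two sets have total size $2$ at $s=n$, so they intersect after at most $N-1$ replacements. $\square$

*Notations.* For $z\in\mathbb R^N$, put $|z|=\max_i|z_i|$ and $\mathcal H(z)=\max_iz_i-\min_iz_i$. The same spread over a subset $\mathcal B\subseteq\mathcal V$ is $\mathcal H_{\mathcal B}(z)$. The $L_p$ norm of $|w(\cdot)|$ is $\|w\|_p$ on $[0,\infty)$ and $\|w\|_{p,t}$ on $[0,t]$. The classes $\mathcal K$ and $\mathcal{KL}$ have their usual meaning.

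## 3 Problem Statement and Main Results

### 3.1 Network, Dynamics and Assumptions

The agents obey
$$
\dot x_i=u_i+w_i,\qquad i\in\mathcal V,\qquad x(0)=x^0, \tag{1}
$$
where $u_i$ is the control and $w_i$ the disturbance. The graph $\mathcal G_{\sigma(t)}$ is piecewise constant and right-continuous. The following assumptions hold throughout.

**A1** *(Dwell Time).* Consecutive switching instants are at least $\tau_D>0$ apart.

**A2** *(Disturbance Regularity).* The function $w$ is measurable and locally bounded.

**Definition 1.** The graph is *UQSC with period $T$* if the union of the graphs over $[t,t+T)$ is quasi-strongly connected for every $t\ge0$. It is *UQSC* if this holds for some $T$.

We consider two classes of deterministic protocols. Members of either class may depend on $\sigma$ and on the identities of the agents, although ours do not.

In a *sampled protocol* with period $h$, at each instant $nh$ agent $i$ obtains from each current neighbor $j$ the difference $x_j(nh)-x_i(nh)$ and a message. The message is a function of the data that $j$ obtained before $nh$. Agent $i$ then fixes $u_i$ on $[nh,(n+1)h)$. We apply Section 2.2 to $G_n=\mathcal G_{\sigma(nh)}$ and define the *common-ancestor time*
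$$
\Theta=Rh .
$$

The second class allows continuous sensing and instantaneous relaying. Let $\tilde A_i(a,t)$ consist of $i$ and all nodes with a path to $i$ whose arcs are present at nondecreasing times in $[a,t)$. Let $\xi(t)=x^0+\int_0^tw$ be the uncontrolled motion. A protocol is *distributed* if, for given $\sigma$, the input $u_i$ on $[0,t)$ is a function of the differences
$$
\xi_l(r)-\xi_k(r),\qquad r<t,\quad (l,k)\text{ an arc of }\mathcal G_{\sigma(r)},\quad k\in\tilde A_i(r,t). \tag{2}
$$
This is the information that relative measurements and messages can bring to agent $i$ before time $t$. Let $\Theta_0$ be the supremum of $t-a$ over all intervals for which two of the sets $\tilde A_i(a,t)$ are disjoint, with $\Theta_0=0$ if there is none.

### 3.2 The Robust Consensus Problem

**Definition 2** ([1]). A protocol achieves a *global robust consensus* (GRC) if there are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K$ such that
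$$
\mathcal H(x(t))\le\beta(\mathcal H(x^0),t)+\gamma(\|w\|_\infty) \tag{3}
$$
for all $x^0$, all bounded $w$ and all $t\ge0$. If $\gamma(s)=\Gamma s$, we call $\Gamma$ a *gain*. The protocol achieves a *global integral robust consensus* (GIRC) if the last term can be replaced by $\int_0^t\gamma(|w(s)|)\,ds$.

For the linear protocol $u_i=\sum_ja_{ij}(t)(x_j-x_i)$, with the sum taken over neighbors and with integral bounds on the weights, Theorems 1 and 2 of [1] state that UQSC is equivalent to GRC and implies GIRC.

**Example 1.** Take a fixed graph in which node $1$ has the neighbor $2$, each node $1<k<N$ has the neighbors $1$ and $k+1$, and node $N$ has none. Let all weights equal $a$, and let $w=(-1,0,\dots,0)$. The linear protocol has the equilibrium $x_1=0$, $x_k=2^{k-2}/a$ for $k\ge2$. Its gain is therefore at least $2^{N-2}/a$, whereas $\Theta\le(N-1)h$ by Lemma 1.

### 3.3 Main Results

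**Theorem 1.** *Let $h\le\tau_D$. The sampled protocol of Section 4.1, which is the same for all agents and depends only on $h$, achieves a GRC if and only if the graph is UQSC. If the graph is UQSC with period $T$, then $\Theta\le(N-1)(T+2h)$, and for all $p\in[1,\infty]$ and $t\ge0$,*
$$
\mathcal H(x(t))\le 90\,e^{-t/(42\Theta)}\,\mathcal H(x^0)+72\,\Theta^{1-1/p}\,\|w\|_{p,t}. \tag{4}
$$

The case $p=1$ is a GIRC inequality whose disturbance term does not depend on the network. The next theorem shows that the disturbance term in (4) has the best possible order.

**Theorem 2.**

*(i) Let $\Theta<\infty$ and $p\in[1,\infty]$. If a sampled protocol with period $h$ satisfies (3) with $\|w\|_p$ in place of $\|w\|_\infty$, then $\gamma(s)\ge\Theta^{1-1/p}s$ for all $s>0$. If $\Theta=\infty$, no such protocol achieves a GRC.*

*(ii) If a distributed protocol satisfies (3), then $\gamma(s)\ge2\Theta_0s$ for all $s>0$. If $Nh\le\tau_D$, then $\Theta\le\Theta_0+(2N+1)h$.*

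*(iii) For every $N\ge2$ and $T\ge2\tau_D$, some graph that is UQSC with period $T$ has $2\Theta_0\ge(N-1)T$.*

In particular, for $T\ge2\tau_D$, the smallest gain that can be guaranteed on all networks with $N$ agents and period $T$ lies between $(N-1)T$ and $144(N-1)T$. Knowing $N$ and $T$ saves at most a constant factor.

The last result concerns agents with restricted means.

**Theorem 3.** *Each of the following protocols achieves a GRC if and only if the graph is UQSC.*

*(i) For $h\le\tau_D/2$, there is a distributed protocol that depends only on $h$ and sends no messages. It uses memory, a common clock and exact continuous measurement of each neighbor's relative position. Its gain is at most $214(N-1)(T+3h)$.*

*(ii) For $h\le\tau_D$ and each integer $K\ge0$, there is a time-invariant sampled protocol that depends only on $h$ and $K$ and stores $4K+2$ numbers per agent. Its gain is at most $110\,\Theta$ whenever $\Theta\le2^Kh$.*

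## 4 Convergence: The Upper Bound

### 4.1 The Protocol

*Marks.* An agent does not know its position, but it can remember a point $q$ of the line, called a *mark*, as the offset $q-x_i$. It subtracts $\int u_i$ from its offsets, so its marks move with velocity $w_i$. It copies a neighbor's mark by adding the measured $x_j-x_i$ to the offset received.

At the instant $nh$, each agent sends all its offsets and computes new marks. By the instant $(n+1)h$, these have drifted by a common amount of size at most
$$
e_n=\int_{nh}^{(n+1)h}|w(t)|\,dt .
$$
We call the results the marks *at time $n+1$*. All operations below commute with translations. They can therefore be executed on offsets, and we may describe them as if they followed the drift. Put $E(s,n)=\sum_{r=s}^{n-1}e_r$.

*Floods.* In a *flood* of the marks $v_1,\dots,v_N$ on $[s,n]$, agent $i$ sets $m_i=M_i=v_i$ at time $s$. At each step it replaces $M_i$ by the maximum, and $m_i$ by the minimum, of the corresponding marks of itself and its neighbors. At time $n$ it has the *midpoint* $c_i=(M_i+m_i)/2$ and the *width* $M_i-m_i$.

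*First layer.* Put $\lambda=3/4$. Each agent keeps a mark $y_i$, with $y_i(0)=x_i^0$. For all integers $k,b\ge0$, the vector $y(b2^k)$ is flooded on $[b2^k,(b+1)2^k]$. The floods with $b=0$ are initial parts of one permanent flood of $x^0$. Let $D_i(n)$ be its width at time $n$.

At time $n\ge1$, agent $i$ goes through all $k$ with $2^k\mid n$ in increasing order. For each, write $n=(b+1)2^k$, and let $c_i$ be the midpoint of the flood on $[b2^k,n]$. The *correction of level $k$* is
$$
y_i\leftarrow\operatorname{median}\{c_i-\rho,\ y_i,\ c_i+\rho\},\qquad \rho=6\lambda^bD_i(n). \tag{5}
$$
The value after the last correction is $y_i(n)$.

*Second layer.* For $\ell\ge0$, put $L_\ell=2^{\lfloor\ell/2\rfloor}$. For each multiple $s\ge0$ of $L_\ell$, *stage $\ell$* runs a flood on $[s,s+L_\ell]$. Its midpoint becomes the mark $z_i^\ell$, which is kept until the next flood of that stage ends. The input of the flood is
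$$
y(s)\quad\text{if } s<4L_\ell,\qquad\qquad z^{\ell+1}(s)\quad\text{if } s\ge4L_\ell .
$$
Floods that end at time $s$ are evaluated before new ones start.

*Control.* The input $u_i$ on $[nh,(n+1)h)$ is the offset of the newly computed mark $z_i^0$, divided by $h$. Thus $x(nh)=z^0(n)$ for $n\ge1$.

All floods that start at time $0$ agree with the permanent one. Every other flood started by time $n$ has length at most $n$. Each agent therefore holds $O(\log(n+2))$ marks.

### 4.2 Key Lemmas

**Lemma 2.** *Let $h\le\tau_D$. If the graph is UQSC with period $T$, then $\Theta\le(N-1)(T+2h)$. Conversely, $\Theta<\infty$ implies UQSC.*

*Proof.* By A1, an arc present at time $t$ belongs to $G_{\lfloor t/h\rfloor}$ or to $G_{\lfloor t/h\rfloor+1}$. Hence Lemma 1 applies with $B=\lceil T/h\rceil+1$. Conversely, the union of the graphs of a nonsplit interval is quasi-strongly connected, so $\Theta+h$ is a period. $\square$

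In the next three lemmas $R$ is finite, and $L=2^{k_0}$ is the power of two with $R\le L<2R$. Their proofs use only that step $n$ adds an error of at most $e_n$ to each mark that is kept or copied.

**Lemma 3.** *At the end of a flood of $v$ on $[s,n]$, the marks $M_i$ and $m_i$ are within $E(s,n)$ of the maximum and the minimum of $v$ over $A_i(s,n)$. Moreover,*
$$
\mathcal H(c)\le\theta\,\mathcal H(v)+2E(s,n),
$$
*where $\theta=1/2$ if $n-s\ge R$, and $\theta=1$ otherwise.*

*Proof.* The first claim follows by induction on $n$. It then suffices to prove the second without errors. In that case
$$
2(c_i-c_j)=(M_i-m_j)+(m_i-M_j). \tag{6}
$$
Each term on the right is at most $\mathcal H(v)$. The second is nonpositive if $A_i(s,n)$ and $A_j(s,n)$ intersect. $\square$

The next lemma says that the first layer converges as if it knew $R$.

**Lemma 4.** *For all $n\ge0$,*
$$
\mathcal H(y(n))\le64\lambda^{\lfloor n/L\rfloor}\mathcal H(x^0)+14E(0,n).
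$$

*Proof.* Let $\Delta_i(n)$ be the spread of $x^0$ over $A_i(0,n)$. In Steps 1–3 we study an error-free run $\bar y$ of the first layer, in which the radii in (5) are arbitrary numbers satisfying
$$
4\lambda^b\Delta_i(n)\le\rho\le8\lambda^b\Delta_i(n). \tag{7}
$$

*Step 1.* Let $2^k\mid s$ and $s<n\le s+2^k$. We claim that, before and after each correction of level at most $k$ at time $n$, the mark of agent $i$ lies in
$$
\operatorname{conv}\{\bar y_j(s):j\in A_i(s,n)\}. \tag{8}
$$
We use induction on $n$. All corrections at times strictly between $s$ and $s+2^k$ have level below $k$, so $\bar y_i(n-1)$ lies in (8). A correction of level $k'\le k$ uses a flood that starts at $n-2^{k'}\ge s$. The inputs of this flood that reach $i$ lie in (8), and hence so does its midpoint. The correction moves the mark toward this midpoint without passing it, which proves the claim.

Taking $s=0$ and $k$ large shows that $\bar y_i(n)$ lies in the convex hull of the initial values over $A_i(0,n)$.

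*Step 2.* Let $a\ge0$ be an integer. Suppose that no correction of level above $k_0$ has moved a mark at any time up to and including $aL$. For a nonempty $\mathcal B\subseteq\mathcal V$, put
$$
\mathcal B_s=\bigcup_{i\in\mathcal B}A_i(s,aL),\qquad X_b=\mathcal H_{\mathcal B_{bL}}(\bar y(bL)),\quad 0\le b\le a .
$$
Let $b<a$ and $i,j\in\mathcal B_{(b+1)L}$. Their ancestor sets over $[bL,(b+1)L]$ intersect and lie in $\mathcal B_{bL}$. By (6), their midpoints of level $k_0$ differ by at most $X_b/2$.

After the correction of level $k_0$, each of the two marks is within $8\lambda^bX_0$ of its midpoint, by (7). The higher corrections do not move it. Hence
$$
X_{b+1}\le\tfrac12X_b+16\lambda^bX_0 .
$$
Since $32+16=64\lambda$, induction gives
$$
\mathcal H_{\mathcal B}(\bar y(aL))\le64\lambda^a\,\mathcal H_{\mathcal B_0}(x^0). \tag{9}
$$

*Step 3.* We show that no correction of level $k>k_0$ ever moves a mark. Otherwise, take one that does so at the earliest time $n=(b+1)2^k$, at an agent $i$. Its flood starts at $s=b2^k=aL$, where $a\ge2b$.

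Since $s<n$, we may apply (9) with $\mathcal B=A_i(s,n)$. The width $d$ of this flood at $i$ is therefore at most $64\lambda^{2b}\Delta_i(n)$. By Step 1, it is also at most $\Delta_i(n)$. The geometric mean of these two bounds gives
$$
d\le8\lambda^b\Delta_i(n)\le2\rho .
$$
By (8), the mark before the correction is within $d/2\le\rho$ of the midpoint. So it is not moved, a contradiction.

Thus (9) holds for all $a$. Taking $\mathcal B=\mathcal V$, and using Step 1 between multiples of $L$, we obtain
$$
\mathcal H(\bar y(n))\le64\lambda^{\lfloor n/L\rfloor}\mathcal H(x^0). \tag{10}
$$

*Step 4.* Consider now the actual run. Call $(i,n)$ *clean* if $\Delta_i(n)\ge6E(0,n)$. Lemma 3 then gives $|D_i(n)-\Delta_i(n)|\le\Delta_i(n)/3$, so the actual radii satisfy (7).

Let $\bar y$ be the error-free run that uses the actual radii at clean pairs and $6\lambda^b\Delta_i(n)$ at all others. We prove by induction on $n$ that
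$$
|y_i(n)-\bar y_i(n)|\le7E(0,n). \tag{11}
$$

Suppose that $(i,n)$ is clean. Before the corrections, the two marks differ by at most $7E(0,n-1)+e_{n-1}$. The two midpoints of a flood on $[s,n]$ differ by at most $7E(0,s)+E(s,n)$. Both runs use the same radii, and the median is nonexpansive in the maximum norm. This gives (11).

Suppose that $(i,n)$ is not clean. The initial values over $A_i(0,n)$ span an interval of length less than $6E(0,n)$, which contains $\bar y_i(n)$. Each operation of the protocol returns a point in the convex hull of the marks it combines, so $y_i(n)$ is within $E(0,n)$ of that interval. Again (11) holds.

The lemma follows from (10) and (11). $\square$

For a persistent disturbance, the error term of Lemma 4 grows linearly in time. The second layer removes this growth.

**Lemma 5.** *For each $n\ge0$ there are numbers $g_r\in[0,14]$ with $\sum_{r<n}g_r\le70R$ such that*
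$$
\mathcal H(x(nh))\le64\lambda^{(n-1)/(12R)-1}\,\mathcal H(x^0)+\sum_{r<n}g_re_r .
$$

*Proof.* The case $n=0$ is trivial, so let $n\ge1$.

*Step 1.* We trace $z^0(n)$ back through the stages. Put $n_0=n$ and $s_\ell=n_\ell-L_\ell$. If $s_\ell\ge4L_\ell$, let $n_{\ell+1}$ be the largest multiple of $L_{\ell+1}$ not exceeding $s_\ell$. At the first index $\nu$ with $s_\nu<4L_\nu$, stop and put $n_{\nu+1}=s_\nu$.

Since $L_\ell\mid n_\ell$ and $L_{\ell+1}\in\{L_\ell,2L_\ell\}$, we have
$$
n_\ell-n_{\ell+1}\le L_{\ell+1}\quad(0\le\ell\le\nu),\qquad s_\nu\le3L_\nu . \tag{12}
$$
If $\nu\ge1$, then $s_{\nu-1}\ge2L_\nu$, so $n_\nu\ge2L_\nu$ and $s_\nu\ge L_\nu$. As $L_1+\dots+L_\nu\le4L_\nu$, it follows that $n\le s_\nu+5L_\nu\le6s_\nu$. If $\nu=0$, then $s_\nu=n-1$. In both cases
$$
s_\nu\ge(n-1)/6 . \tag{13}
$$

*Step 2.* Put $Z_\ell=\mathcal H(z^\ell(n_\ell))$ for $\ell\le\nu$, and $Z_{\nu+1}=\mathcal H(y(s_\nu))$. The input of stage $\ell$ is produced at time $n_{\ell+1}$, kept until $s_\ell$, and flooded until $n_\ell$. By Lemma 3,
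$$
Z_\ell\le\theta_\ell Z_{\ell+1}+2E(n_{\ell+1},n_\ell),
$$
where $\theta_\ell=1$ for $\ell<2k_0$ and $\theta_\ell=1/2$ for $\ell\ge2k_0$. With $P_\ell=\prod_{j<\ell}\theta_j=\min\{1,2^{2k_0-\ell}\}$, this gives
$$
Z_0\le P_{\nu+1}\mathcal H(y(s_\nu))+2\sum_{\ell=0}^{\nu}P_\ell E(n_{\ell+1},n_\ell).
$$
Now apply Lemma 4, (13) and $L<2R$. The asserted inequality holds with
$$
g_r=14P_{\nu+1}\quad(r<s_\nu),\qquad\qquad g_r=2P_\ell\quad(n_{\ell+1}\le r<n_\ell).
$$

*Step 3.* It remains to bound $\sum g_r$. We have
$$
\sum_{\ell\le2k_0}P_\ell L_{\ell+1}\le4L,\qquad
\sum_{\ell>2k_0}P_\ell L_{\ell+1}=L\sum_{q\ge1}2^{\lfloor(q+1)/2\rfloor-q}=3L .
$$
Also $L_\nu P_{\nu+1}\le L/2$. For $\nu<2k_0$ this holds because $L_\nu\le L/2$. For $\nu=2k_0+q$ with $q\ge0$, the left side equals $2^{\lfloor q/2\rfloor-q-1}L$. By (12),
$$
\sum_{r<n}g_r\le2\cdot7L+14\cdot3\cdot\frac L2=35L\le70R. \qquad\square
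$$

### 4.3 Proof of Theorem 1

If the graph is not UQSC, then $\Theta=\infty$ by Lemma 2. Theorem 2(i), proved independently in Section 5, then excludes a GRC.

Let the graph be UQSC. Lemma 2 gives the bound on $\Theta$. Write $t=(n+\alpha)h$ with $0\le\alpha<1$. By causality, we may assume that $w$ vanishes after $t$. The control is constant on the period, so
$$
\big|x(t)-(1-\alpha)x(nh)-\alpha x((n+1)h)\big|\le e_n . \tag{14}
$$
Since $\mathcal H$ is a seminorm, Lemma 5 at $n$ and $n+1$ gives
$$
\mathcal H(x(t))\le64\lambda^{t/(12\Theta)-7/6}\,\mathcal H(x^0)+\int_0^tg(s)|w(s)|\,ds ,
$$
where $g$ is a step function with $0\le g\le16$ and $\int g\le(70R+2)h\le72\Theta$.

We have $64\lambda^{-7/6}<90$ and $\frac1{12}\ln\frac43>\frac1{42}$. By Hölder's inequality, the integral is at most $16^{1/p}(72\Theta)^{1-1/p}\|w\|_{p,t}$. This proves (4), and $p=\infty$ gives the GRC. $\square$

### 4.4 Convergence Time

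For $w\equiv0$, inequality (4) gives $\mathcal H(x(t))\le\epsilon\,\mathcal H(x^0)$ for all
$$
t\ge42\,\Theta\ln(90/\epsilon),
$$
and in particular for $t\ge42(N-1)(T+2h)\ln(90/\epsilon)$. This is the order that the algorithm of [7] attains when its block length is tuned to the network.

**Remark 1.** The proof of (4) at time $t$ uses only intervals contained in $[0,\lfloor t/h\rfloor+1]$. So $\Theta$ may be replaced by the quantity $\Theta(t)$ defined from those intervals alone. The protocol therefore achieves a GIRC whenever $\Theta(t)=o(t)$, which also covers directed graphs that are not UQSC.

## 5 Lower Bounds

We prove Theorem 2. Take $x^0=0$ throughout. By (3), the run with $w\equiv0$ has $\mathcal H(x(t))\equiv0$.

### 5.1 Sampled Protocols

Suppose that $A=A_i(s,n)$ and $A'=A_j(s,n)$ are disjoint, and put $d=(n-s)h$. On $[sh,nh)$, let $w_k=\omega>0$ for $k\in A$ and $w_k=-\omega$ for $k\in A'$. Let $w$ vanish otherwise.

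We claim that for $s\le r\le n$, every agent in $A_i(r,n)$ has obtained the same data and applied the same input before $rh$ as in the undisturbed run. This is clear for $r=s$. Assume it for $r$, and let $k\in A_i(r+1,n)$. Then $k$ and its neighbors in $G_r$ lie in $A_i(r,n)\subseteq A$, and all of them are displaced by the same amount $\omega(r-s)h$. The measurements and messages that $k$ obtains at $rh$ are therefore unchanged, and so is its next input. This proves the claim.

Thus $x_i(nh)$ is displaced by $\omega d$, and likewise $x_j(nh)$ by $-\omega d$. Since $\|w\|_p=\omega d^{1/p}$,
$$
\gamma(\omega d^{1/p})\ge2\omega d\qquad\text{for all }\omega>0 . \tag{15}
$$
If $2\le R<\infty$, we can take $d=(R-1)h$. If $R=1$, disturbing two agents by $\pm\omega$ on $[0,h)$ gives (15) with $d=h$. In both cases $d\ge\Theta/2$, which gives the bound in (i). If $R=\infty$, then $d$ can be arbitrarily large, so (15) is impossible for $p=\infty$.

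### 5.2 Distributed Protocols

Let $\tilde A_i(a,t)$ and $\tilde A_j(a,t)$ be disjoint. Apply the disturbances $\omega$ and $-\omega$ to these two sets during $[a,t)$. The data (2) of both $i$ and $j$ are unchanged, and hence so are their inputs. Therefore $\gamma(\omega)\ge2\omega(t-a)$, which proves the first claim in (ii).

Now let $Nh\le\tau_D$ and $(n-s)h>\Theta_0+2Nh$. The interval $J=[(s+N)h,(n-N)h)$ is longer than $\Theta_0$. Any two agents are therefore reached from a common node along paths whose arcs occur at nondecreasing times in $J$.

Each maximal interval on which the graph is constant, and which meets $J$, contains at least $N$ sampling instants from $[sh,nh)$. The part of a path within such an interval can be shortened to at most $N-1$ arcs and traversed at one arc per sample. So $[s,n]$ is nonsplit, and $\Theta\le\Theta_0+(2N+1)h$.

### 5.3 A Worst-Case Network

Divide time into slots $[qT/2,(q+1)T/2)$, $q\ge0$. In slot $q$, let the arcs be $(k,k+1)$ for $1\le k<N$ with $k\equiv q\pmod 2$. This graph satisfies A1 and is UQSC with period $T$.

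Node $1$ has no neighbors. A path from node $1$ cannot use $(k,k+1)$ before slot $k$. Hence $\tilde A_1(0,t)$ and $\tilde A_N(0,t)$ are disjoint for $t=(N-1)T/2$. This proves (iii). $\square$

## 6 Application: Agents with Restricted Means

We prove Theorem 3. A graph that is not UQSC has $\Theta=\Theta_0=\infty$, so necessity follows from Theorem 2 in both parts. Assume UQSC and put $\omega=\|w\|_\infty$.

### 6.1 No Messages

The agents run the protocol of Section 4.1, but display their offsets by small motions. Let $G_n$ now consist of the arcs present throughout the first half of period $n$, and define $R$ and $\Theta$ from this sequence.

Since $2h\le\tau_D$, an arc present at a time $t\ge h$ is present throughout one of the periods $\lfloor t/h\rfloor-1$, $\lfloor t/h\rfloor$, $\lfloor t/h\rfloor+1$. Lemma 1 with $B=\lceil T/h\rceil+2$ gives $\Theta\le(N-1)(T+3h)$.

At time $n$ each agent has a list of $Q_n$ offsets, whose length and order depend only on $n$. Put $\delta_n=2^{-n}h/(4Q_n)$. For each offset $o$ in turn, agent $j$ applies $u_j=o/h$ for a time $\delta_n$, and then $u_j=-o/h$ for the same time. It applies zero input for the rest of the first half of the period.

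An observer $i$ takes the change of $x_j-x_i$ during the first of these two motions, adds its own $\int u_i$, and multiplies by $h/\delta_n$. The result is $o$, with error at most $2h\omega$. In the second half of the period, the agents steer at constant speed to their new marks $z_i^0$. Lemmas 3–5 thus hold with $e_n=3h\omega$.

At time $n$, all marks and states are within $3nh\omega$ of the convex hull of the initial values. Each displaying motion therefore has amplitude at most $2^{-n-2}(\mathcal H(x^0)+6nh\omega)$. Apart from these motions, the state in period $n$ is within $h\omega$ of a convex combination of $x(nh)$ and $x((n+1)h)$. Using $n2^{-n}\le1/2$, we obtain as in Section 4.3
$$
\mathcal H(x(t))\le91e^{-t/(42\Theta)}\mathcal H(x^0)+\big(210R+2+\tfrac32\big)h\omega .
$$
The last term is at most $214\,\Theta\omega$, which proves (i).

**Remark 2.** This variant senses only relative positions, as does the protocol of [1]. Since $\delta_n\to0$, it relies on exact measurements, and we make no claim for it under measurement noise.

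### 6.2 Fixed Memory

Here the blocks are replaced by maxima and minima that gradually forget their inputs. Forgetting is a familiar device in dynamic max-consensus [12].

For $0\le\ell\le2K$, agent $i$ holds marks $m_i^\ell\le M_i^\ell$, initially equal to $x_i^0$, with midpoint $c_i^\ell$. Put $a_\ell=1/(4L_\ell)$ and $c^{2K+1}=c^{2K}$. With $j$ ranging over $i$ and its neighbors, all marks are updated simultaneously by
$$
M_i^\ell\leftarrow\max_j\big[(1-a_\ell)M_j^\ell+a_\ell c_j^{\ell+1}\big],\qquad
m_i^\ell\leftarrow\min_j\big[(1-a_\ell)m_j^\ell+a_\ell c_j^{\ell+1}\big].
$$
The agent steers to the new $c_i^0$. The update and the drift both preserve $m_i^\ell\le M_i^\ell$.

Put $e=h\omega$ and $X_\ell(n)=\mathcal H(c^\ell(n))$. The quantity $U=\max_iM_i^\ell-\min_im_i^\ell$ satisfies $X_\ell\le U$ and
$$
U(n+1)\le(1-a_\ell)U(n)+a_\ell X_{\ell+1}(n)+2e . \tag{16}
$$
For $n\ge R$, follow two paths $(i_r)$ and $(j_r)$ from a common ancestor at time $n-R$ to given agents $i$ and $j$. The difference $m^\ell_{i_r}(r)-M^\ell_{j_r}(r)$ is nonpositive at the start and also satisfies the recursion (16).

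Using (6) for $n\ge R$, and $X_\ell\le U$ for $n<R$, we get
$$
X_\ell(n)\le(1-a_\ell)^n\mathcal H(x^0)+\sum_{r=1}^nf_\ell(r)\big(X_{\ell+1}(n-r)+8L_\ell e\big), \tag{17}
$$
where $f_\ell(r)=a_\ell(1-a_\ell)^{r-1}$ for $r\le R$, and half of this for $r>R$. The total mass of this kernel is
$$
\kappa_\ell=\sum_{r\ge1}f_\ell(r)=1-\tfrac12(1-a_\ell)^R<1 .
$$

Define $\Gamma_\ell$ by $\Gamma_\ell=\kappa_\ell(\Gamma_{\ell+1}+8L_\ell)$ and $\Gamma_{2K+1}=\Gamma_{2K}$. The kernels have geometric tails. We can thus choose $\kappa<1$ and $\mu\in(1-a_{2K},1)$ with $\sum_rf_\ell(r)\mu^{-r}\le\kappa$ for all $\ell$. Induction on $n$ in (17) gives
$$
X_\ell(n)\le\frac{\mu^n}{1-\kappa}\,\mathcal H(x^0)+\Gamma_\ell e .
$$
Together with (14), this is a GRC with gain $(\Gamma_0+2)h$.

Finally, let $R\le2^K$, so that $k_0\le K$. For $2k_0\le\ell\le2K$ we have $(1-a_\ell)^R\ge1-Ra_\ell\ge3/4$, and hence $\kappa_\ell\le5/8$. Unrolling the recursion for $\Gamma_0$ gives
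$$
\Gamma_0\le8\Big(2L+L\,\frac{5/8+(5/8)^2}{1-2(5/8)^2}\Big)<54L<108R .
$$
The gain is therefore at most $110\,\Theta$, which proves (ii). $\square$

## 7 Conclusions

Uniform quasi-strong connectivity decides whether a robust consensus is possible. For sampled protocols, the common-ancestor time determines the best gain up to an absolute constant. One protocol attains this gain on every network, and converges exponentially on the same time scale, without knowing the size or the connectivity period.

We have not optimized the constants. We also leave open whether a single protocol with fixed memory and no common clock can be order-optimal on all networks.

## References

[1] G. Shi and K. H. Johansson. Multi-agent robust consensus: convergence analysis and application. arXiv:1108.3226, 2011.

[2] L. Moreau. Stability of continuous-time distributed consensus algorithms. arXiv:math/0409010, 2004.

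[3] A. V. Proskurnikov and G. C. Calafiore. Delay robustness of consensus algorithms: continuous-time theory. *IEEE Trans. Automatic Control*, vol. 68, no. 9, 5301–5316, 2023.

[4] F. Ancona, M. Bentaibi and F. Rossi. Exponential convergence of multiagent systems with lack of connection. arXiv:2510.11334, 2025.

[5] A. Olshevsky and J. N. Tsitsiklis. Convergence speed in distributed consensus and averaging. *SIAM J. Control Optim.*, vol. 48, no. 1, 33–55, 2009.

[6] B. Charron-Bost, M. Függer and T. Nowak. Approximate consensus in highly dynamic networks: the role of averaging algorithms. arXiv:1408.0620, 2014.

[7] B. Charron-Bost, M. Függer and T. Nowak. Amortized averaging algorithms for approximate consensus. arXiv:1512.04222, 2015.

[8] M. Függer, T. Nowak and M. Schwarz. Tight bounds for asymptotic and approximate consensus. arXiv:1705.02898, 2017.

[9] B. Charron-Bost and S. Moran. MinMax algorithms for stabilizing consensus. *Distributed Computing*, vol. 34, 2021.

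[10] F. Kuhn, T. Locher and R. Oshman. Gradient clock synchronization in dynamic networks. *Theory of Computing Systems*, vol. 49, 2011.

[11] J. Lundelius and N. Lynch. An upper and lower bound for clock synchronization. *Information and Control*, vol. 62, 190–204, 1984.

[12] D. Deplano, M. Franceschelli and A. Giua. Dynamic min and max consensus and size estimation of anonymous multiagent networks. *IEEE Trans. Automatic Control*, vol. 68, no. 1, 2023.
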